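# Kernel Quantile Estimation via Linear Non-Crossing Constraints: A Barrier to Sparsity in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Quantile curves are commonly kept from crossing by constraining their coefficients. We ask how many constraints are needed when every feasible coefficient vector must give ordered curves on all of $[0,1]^d$, and the model is fixed before the responses are seen. Fix $d\ge2$ and let $\kappa=\max\{(d-1)/2,\,d-3\}$. We prove that any such model with $m$ linear inequalities has pinball regret $\Omega(m^{-3/\kappa})$ on some Gaussian location-scale distribution whose scale is the square of an affine function. This holds for any number of features and auxiliary variables, and second-order cone constraints gain at most a logarithmic factor. For $d\ge7$ we also obtain an exact exponent: tracking every positive semidefinite quadratic scale function of bounded trace and noise floor $\epsilon$ within a constant factor takes $\epsilon^{-(d-3)/2}$ constraints, up to a logarithm. For $d=1$ there is no barrier. As by-products, polyhedral $\epsilon$-approximations of the $3\times3$ semidefinite cone need $\Omega(\epsilon^{-1/4})$ inequalities, and for each $\theta>0$ there are explicit $N\times N$ matrices of bounded rank with nonnegative rank $\Omega(N^{1-\theta})$.**

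*Keywords*-**Quantile Regression; Non-Crossing Constraints; Nonnegative Rank;**

## I. Introduction

Quantile regression [2] describes a conditional distribution by a family of curves. Practitioners want this family to be sparse, so that it is cheap to fit, and non-crossing, so that it describes a distribution. Quadrianto et al. [1] obtained both properties from a Gaussian process. Their curves have the location-scale form $\mu(x)+\sigma(x)\Phi^{-1}(\tau)$, so they are ordered because $\sigma$ is positive, and $\mu$ and $\log\sigma$ can be expanded over a few support points.

This leaves open whether the two properties can be combined without a loss of accuracy. Smooth functions are approximated well by few kernel features. The gap between two quantile curves, however, must be approximated by functions that are *guaranteed* to be nonnegative. Interpolation on a grid of $m$ points gives this guarantee with error $m^{-2/d}$, and it gains nothing from smoothness beyond order two. One might expect better features and better constraints to remove this limit.

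We show that they do for one input, and that they do very little for many inputs. For fixed $d\ge5$, no system of $m$ linear inequalities has uniform error below order $m^{-2/(d-3)}$, even on quadratic polynomials. The obstruction is input-dependent noise that becomes small along an unknown hyperplane.

Our results concern fixed $d$ and increasing accuracy. They apply to models chosen without the responses. They do not restrict constraints generated from the responses, semidefinite constraints, or the sorting of fitted curves.

Our contributions:

– A polynomial regret lower bound for all non-crossing models with linear or second-order cone constraints, for $d\ge2$ (Theorem 3, Corollary 7).

– Constructions that match the lower bound for relative error on quadratic scale functions when $d\ge7$, and that remove the barrier when $d=1$ (Theorem 8, Proposition 10).

– A polynomial lower bound for fixed linear expansions of the log-noise, the device used in [1] (Proposition 11).

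– Polynomial lower bounds for approximating a fixed semidefinite cone, and a nearly maximal separation of nonnegative rank from bounded rank (Corollaries 12 and 13).

## II. Related Work

He [3] prevents crossing through a location-scale restriction. Takeuchi et al. [4] impose linear inequalities at finitely many inputs, Bondell et al. [5] at the vertices of the input domain, and Liu and Wu [6] on kernel coefficients. Aubin-Frankowski and Szabó [7] certify order on a whole compact set with second-order cone constraints indexed by a covering. Marteau-Ferey et al. [8] use a semidefinite constraint, and Chernozhukov et al. [9] sort the fitted curves.

Korovkin's theory [10] limits positive *linear* approximation operators to second order. It does not apply here, since fitted coefficients depend nonlinearly on the target. Nonlinearity can help greatly. Ben-Tal and Nemirovski [11] approximate the second-order cone with a number of inequalities logarithmic in the accuracy. We use related folding and product constructions, due to Hrubeš [12] and Bogomolov et al. [13].

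The closest work concerns linear extended formulations, which Yannakakis [14] linked to nonnegative factorizations. Braun et al. [15] and Fawzi [16] show that approximating the semidefinite cone needs a number of inequalities that is superpolynomial in the matrix size. Those bounds do not grow polynomially in the accuracy when the size is fixed. Fawzi [17] rules out an exact second-order cone representation of the $3\times3$ cone. For polytopes of fixed dimension with $N$ vertices, the strongest lower bounds we know of have order $\sqrt N$ [18], [19]. Kwan et al. [19] reach $N^{1-o(1)}$ with a dimension that grows with $N$.

Our proof combines two known ideas. One is the Fourier estimate that makes incidence counts continuous in the distance, as in [20], [21]. The other is the direct-sum method of information complexity [22], which Braverman and Moitra [23] applied to extended formulations. The new step is a pointwise form of the planar estimate that can be multiplied across coordinates.

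## III. Non-Crossing Estimation as a Factorization Problem

Let $\mathcal X=[0,1]^d$. Fix levels $0<\tau_1<\tau_2<1$ and put $z_i=\Phi^{-1}(\tau_i)$. Positive constants $c,C$ depend only on $d$, the two levels and any named parameters, and may change from line to line.

*Definition 1 (Constrained Model):* A *model of size* $m\ge1$ consists of Borel feature maps $\phi_1,\phi_2:\mathcal X\to\mathbb R^D$ and a nonempty set $\mathcal W\subset\mathbb R^D$ defined by $m$ linear inequalities and any number of linear equations. The dimension $D$ is unrestricted. Each $w\in\mathcal W$ gives curves $q_i^w=w\cdot\phi_i$ and a gap $g_w=q_2^w-q_1^w$. The model is *$\eta$-non-crossing* if $g_w\ge-\eta$ on $\mathcal X$ for all $w\in\mathcal W$, and *non-crossing* if $\eta=0$.

Auxiliary variables are included, as coordinates with zero features. Any $m$ nonnegative functions $\alpha_j$ give a non-crossing model of size $m$: put $\hat\sigma=\sum_jw_j\alpha_j$ with $w\ge0$, and use the curves $z_i\hat\sigma$. The converse is Yannakakis's argument [14].

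*Lemma 2:* For an $\eta$-non-crossing model of size $m$, there are $m+1$ nonnegative Borel functions of which every $g_w+\eta$ is a nonnegative combination.

*Proof:* Work in the affine space defined by the equations. Let $\beta_1(w),\dots,\beta_m(w)$ be the slacks of the inequalities, and let $\beta_0=1$. For each $x$, the affine function $w\mapsto g_w(x)+\eta$ is nonnegative on $\mathcal W$. By Farkas's lemma it equals $\sum_j\alpha_j(x)\beta_j(w)$ with $\alpha_j(x)\ge0$. By Carathéodory's theorem, a linearly independent subset of the $\beta_j$ suffices. Using the first such subset in a fixed order makes each $\alpha_j$ Borel. ■

*Test Distributions:* From now on $d\ge2$ unless stated otherwise. Put
$$n=d-1,\qquad \kappa=\max\{n/2,\;n-2\}.$$
Write $x=(u,v)\in[0,1]^n\times[0,1]$. For a parameter $\ell=(a,b)\in[0,1]^n\times[0,1]$ define
$$t(x,\ell)=a\cdot u+b-v .$$
Under $P_\ell$, the input $X$ is uniform on $\mathcal X$ and $Y=t(X,\ell)^2\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $X$. The true quantile curves $z_it^2$ are quadratic polynomials.

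Let $\mathcal L_\tau(y)=\max\{\tau y,(\tau-1)y\}$ be the pinball loss. Define
$$\Delta(w,\ell)=\sum_{i=1}^2\mathbf E_{P_\ell}\big[\mathcal L_{\tau_i}(Y-q_i^w(X))-\mathcal L_{\tau_i}(Y-z_it^2)\big],\qquad \Delta(\ell)=\inf_{w\in\mathcal W}\Delta(w,\ell).$$
Thus $\Delta(\ell)$ is the regret that remains with unlimited data and exact optimization.

*Level Sets:* Extend functions of $x$ and $\ell$ by zero outside their cubes. Let $\langle F\rangle_s$ be the integral of $F(x,\ell)$ over the level set $\{t=s\}$, with measure $du\,da\,dv$ and $b=v+s-a\cdot u$. Using $du\,da\,db$ gives the same value, and $\int\langle F\rangle_s\,ds=\iint F$.

The level volume $\nu(s)=\langle1\rangle_s$ is the density of $t$. It is a convolution with the triangular density of $b-v$, so it is Lipschitz and at most $1$. Restricting to $a\in[0,1/(4n)]^n$ and $v\in[1/2,3/4]$ shows that $\nu(s)\ge\nu_0:=(4n)^{-n}/4$ for $0\le s\le1/4$.

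## IV. Regret Lower Bound

*Theorem 3:* Let $d\ge2$. There is $c=c(d,\tau_1,\tau_2)>0$ such that every model of size $m$ that is $cm^{-2/\kappa}$-non-crossing satisfies
$$\int_{[0,1]^d}\Delta(\ell)\,d\ell\;\ge\;c\,m^{-3/\kappa}.\tag{1}$$

Without constraints, $(d+1)(d+2)/2$ features give zero regret. With constraints, no number of features avoids (1), even if slight crossing is tolerated. The bound is an average over $\ell$, and the input distribution does not depend on $\ell$. It therefore also covers models built from the training inputs or chosen at random.

The theorem rests on a statement about the kernel $t^2$. Call $S(x,\ell)=\sum_{j=1}^m\alpha_j(x)\beta_j(\ell)$ a *nonnegative expansion of length $m$* if all the factors are nonnegative Borel functions.

*Theorem 4:* Let $d\ge2$. There is $c_0=c_0(d)>0$ such that the following holds for every nonnegative expansion $S$ of length $m\ge1$, all $\delta\in(0,1/4]$ and all $\epsilon\in(0,1]$.

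(a) If $\iint S\le\Gamma$ and $\iint_{0\le t\le\delta}|S-t^2|\le c_0\delta^3$, then $m\ge c(d,\Gamma)\,\delta^{-\kappa}$.

(b) If $(t^2+\epsilon)/K\le S\le K(t^2+\epsilon)$ everywhere, then $m\ge c(d,K)\,\epsilon^{-\kappa/2}$.

(c) If $|S-t^2|\le\epsilon$ everywhere, then $m\ge c(d)\,\epsilon^{-\kappa/2}$.

In each case $S$ is much larger on a level near $\delta$ than on a level near $0$. We show that a single product $\alpha(x)\beta(\ell)$ can behave in this way only if it carries little mass.

We first record a Fourier identity. Let $\alpha(u,v)$ and $\beta(a,b)$ be square integrable and supported in $[0,1]^n\times\mathbb R$, and let hats denote the Fourier transform in the last variable. Parseval's identity gives
$$\langle\alpha\beta\rangle_s=\frac1{2\pi}\int e^{i\omega s}H(\omega)\,d\omega,\qquad H(\omega)=\iint\overline{\hat\alpha(u,\omega)}\,\hat\beta(a,\omega)\,e^{-i\omega a\cdot u}\,du\,da .$$
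Plancherel's theorem in $a$ gives $|H(\omega)|\le(2\pi/|\omega|)^{n/2}\|\hat\alpha(\cdot,\omega)\|_2\|\hat\beta(\cdot,\omega)\|_2$. By the Cauchy–Schwarz inequality,
$$\frac1{2\pi}\int\Big(\frac{|\omega|}{2\pi}\Big)^{n/2}|H(\omega)|\,d\omega\le\|\alpha\|_2\|\beta\|_2.\tag{2}$$
If $|s_1-s_0|\le\delta$, then $|e^{i\omega s_1}-e^{i\omega s_0}|\le(2|\omega|\delta)^{1/2}$. For $n=1$ it follows that
$$\langle\alpha\beta\rangle_{s_1}\le\langle\alpha\beta\rangle_{s_0}+\sqrt{4\pi\delta}\,\|\alpha\|_2\|\beta\|_2.\tag{3}$$

*Lemma 5 (Planar Estimate):* Let $n=1$, and let $\alpha,\beta\ge0$ be Borel and supported in $[0,1]\times\mathbb R$. Suppose that $|s_1-s_0|\le\delta$ and $M=\langle\alpha\beta\rangle_{s_1}<\infty$. Let $\mu$ be the measure with density $\alpha\beta$ on level $s_1$, and put
$$A(\ell)=\int\alpha(u',\,b+au'-s_1)\,du',\qquad B(x)=\int\beta(a',\,v+s_1-a'u)\,da'.$$
Then $A$ and $B$ are positive and finite $\mu$-almost everywhere, and for every $\lambda>0$,
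$$\mu\{AB>\lambda\delta\,\alpha\beta\}\le\langle\alpha\beta\rangle_{s_0}+25\lambda^{-1/2}M .$$

*Proof:* The marginal densities of $x$ and $\ell$ under $\mu$ are $\alpha B$ and $\beta A$. This gives the first claim.

For $k\in\mathbb Z$, let $\alpha_k$ be the restriction of $\alpha$ to $\{2^k\le B/\alpha<2^{k+1}\}$, and let $p_k$ be the $\mu$-mass of that set. Then
$$p_k=\int\alpha_kB\ge2^k\|\alpha_k\|_2^2 .$$
Define $\beta_l$ and $p'_l$ in the same way from $A/\beta$. We have $\sum_kp_k=\sum_lp'_l=M$.

The event in question is covered by the pairs $(k,l)$ with $2^{k+l}>\lambda\delta/4$. Apply (3) to each pair $(\alpha_k,\beta_l)$ and add. The products $\alpha_k\beta_l$ have disjoint supports, so the event has mass at most
$$\langle\alpha\beta\rangle_{s_0}+\sqrt{4\pi\delta}\sum_{h:\,2^h>\lambda\delta/4}2^{-h/2}\sum_k\sqrt{p_k\,p'_{h-k}} .$$
The inner sum is at most $M$. The geometric sum is at most $2(\lambda\delta)^{-1/2}/(1-2^{-1/2})$. Finally, $2\sqrt{4\pi}/(1-2^{-1/2})<25$. ■

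*Lemma 6 (Rank-One Estimate):* Let $n\ge1$, and let $\alpha,\beta\ge0$ be integrable Borel functions on $[0,1]^d$. Suppose that $|s_1-s_0|\le\delta$ and $0<M=\langle\alpha\beta\rangle_{s_1}<\infty$. Let $\mu$ be the measure with density $\alpha\beta$ on level $s_1$. Outside a set of $\mu$-mass at most $n\langle\alpha\beta\rangle_{s_0}+M/2$,
$$M\le16(100n)^n\,\delta^{n/2}\min\Big\{\alpha\beta,\;\big(\alpha\beta\,\|\alpha\|_1\|\beta\|_1\big)^{1/2}\Big\}.\tag{4}$$

*Proof:* For a point of level $s_1$ and $0\le i\le n$, define
$$A_i=\int\alpha\Big(u'_{\le i},\,u_{>i},\;v+\sum_{k\le i}a_k(u'_k-u_k)\Big)du'_{\le i},$$
$$B_i=\int\beta\Big(a_{\le i},\,a'_{>i},\;b+\sum_{k>i}(a_k-a'_k)u_k\Big)da'_{>i}.$$
Then $A_0=\alpha$ and $B_n=\beta$. The marginal densities of $x$ and $\ell$ under $\mu$ are $\alpha B_0$ and $\beta A_n$.

Fix $i\in\{1,\dots,n\}$ and put $W=(a_{<i},u_{>i})$. Introduce
$$\tilde v=v-\sum_{k<i}a_ku_k,\qquad\tilde b=b+\sum_{k>i}a_ku_k,$$
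so that $t=a_iu_i+\tilde b-\tilde v$. For each value of $W$ define the planar functions
$$\alpha^W(u_i,\tilde v)=\int\alpha\Big(u'_{<i},u_i,u_{>i},\;\tilde v+\sum_{k<i}a_ku'_k\Big)du'_{<i},$$
$$\beta^W(a_i,\tilde b)=\int\beta\Big(a_{<i},a_i,a'_{>i},\;\tilde b-\sum_{k>i}a'_ku_k\Big)da'_{>i}.$$
These functions do not depend on the level. Fubini's theorem gives
$$\langle\alpha\beta\rangle_s=\int\langle\alpha^W\beta^W\rangle_s\,dW\quad\text{for every }s,$$
and $(W,u_i,a_i,\tilde v)$ has density $\alpha^W\beta^W$ under $\mu$.

By direct substitution, $\alpha^W=A_{i-1}$ and $\beta^W=B_i$. The functions $A$ and $B$ of Lemma 5 for this pair are $A_i$ and $B_{i-1}$. In particular, all four are positive and finite $\mu$-almost everywhere. Apply Lemma 5 with $\lambda=(100n)^2$ and integrate over $W$:
$$\mu\{A_iB_{i-1}>\lambda\delta\,A_{i-1}B_i\}\le\langle\alpha\beta\rangle_{s_0}+\frac M{4n}.$$
Off the union of these $n$ events, we multiply the reverse inequalities. The intermediate factors cancel, leaving
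$$A_nB_0\le(\lambda\delta)^n\,\alpha\beta.\tag{5}$$

The marginal $\alpha B_0$ is supported in a set of volume one. Hence each of the events
$$\{\alpha B_0<M/16\},\qquad\{B_0\|\alpha\|_1<M/16\}$$
has mass at most $M/16$. The same holds for $\{\beta A_n<M/16\}$ and $\{A_n\|\beta\|_1<M/16\}$. Off these four events,
$$M^2\le256\,A_nB_0\min\{\alpha\beta,\;\|\alpha\|_1\|\beta\|_1\}.$$
Combining this with (5) gives (4). The discarded mass is at most $n\langle\alpha\beta\rangle_{s_0}+M/4+M/4$. ■

*Proof:* [Theorem 4] Suppose that, for some $\Gamma'$ and levels with $|s_1-s_0|\le\delta$, the mass $M=\langle S\rangle_{s_1}$ is finite and
$$\iint S\le\Gamma',\qquad M\ge\frac{\delta^2}{\Gamma'},\qquad n\langle S\rangle_{s_0}+\big\langle S\,\mathbf 1\{S>\Gamma'\delta^2\}\big\rangle_{s_1}\le\frac M4.\tag{6}$$
We first show that (6) implies $m\ge c(d,\Gamma')\delta^{-\kappa}$.

Put $M_j=\langle\alpha_j\beta_j\rangle_{s_1}$. Call $j$ *good* if
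$$\frac{M_j}2>n\langle\alpha_j\beta_j\rangle_{s_0}+\big\langle\alpha_j\beta_j\,\mathbf 1\{S>\Gamma'\delta^2\}\big\rangle_{s_1}.$$
By (6), the other indices have total mass at most $M/2$.

Let $j$ be good. Since $M_j>0$, neither factor vanishes almost everywhere, and so both are integrable. The exceptional set of Lemma 6 and the set $\{S>\Gamma'\delta^2\}$ together have mass less than $M_j$. Hence (4) holds at a point where $\alpha_j\beta_j\le S\le\Gamma'\delta^2$, and
$$M_j\le C\delta^{n/2}\min\big\{\delta^2,\;\delta\,(\|\alpha_j\|_1\|\beta_j\|_1)^{1/2}\big\}.$$
Now sum over the good indices. Since $\sum_j\|\alpha_j\|_1\|\beta_j\|_1=\iint S\le\Gamma'$, the Cauchy–Schwarz inequality gives
$$\delta^2\le C\min\big\{m\,\delta^{n/2+2},\;\sqrt m\,\delta^{n/2+1}\big\}.$$
Thus $m\ge c\delta^{-n/2}$ and $m\ge c\delta^{-(n-2)}$, as claimed.

For (a), averaging over levels gives $s_1\in[\delta/2,\delta]$ and $s_0\in[0,c_0^{1/3}\delta]$ such that
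$$\langle|S-t^2|\rangle_{s_1}\le2c_0\delta^2,\qquad\langle|S-t^2|\rangle_{s_0}\le c_0^{2/3}\delta^2.$$
Therefore $M\ge(\nu_0/4-2c_0)\delta^2$ and $\langle S\rangle_{s_0}\le2c_0^{2/3}\delta^2$. On level $s_1$, the inequality $S>2\delta^2$ implies $S\le2(S-t^2)$. This gives $\langle S\,\mathbf 1\{S>2\delta^2\}\rangle_{s_1}\le4c_0\delta^2$. So (6) holds with $\Gamma'=\max\{\Gamma,8/\nu_0\}$ once $c_0$ is small enough in terms of $d$.

For (b), take $s_0=0$ and $s_1=\delta$, where $\delta^2=4nK^2\epsilon/\nu_0$. If $\delta>1/4$, the claim follows from $m\ge1$. Otherwise $M\ge\nu_0\delta^2/K\ge4n\langle S\rangle_0$. Moreover $S\le2K\delta^2$ on level $\delta$, and $S\le K(d^2+1)$ everywhere. So (6) holds.

For (c), apply (b) with $K=3$ to $S+2\epsilon$, which has length $m+1$. ■

*Proof:* [Theorem 3] We show that, for a small constant $\gamma>0$ and every $\delta\in(0,1/4]$, an $\eta$-non-crossing model satisfies
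$$\int\Delta(\ell)\,d\ell\le\gamma\delta^3\ \text{ and }\ \eta\le\gamma\delta^2\quad\Longrightarrow\quad m\ge c\,\delta^{-\kappa}.\tag{7}$$
The theorem follows by taking $\delta$ to be a small multiple of $m^{-1/\kappa}$.

The pinball loss is Lipschitz, so $\Delta(w,\ell)$ is Lipschitz in $\ell$, uniformly in $w$. Divide the parameter cube into $O(\delta^{-3d})$ congruent cells, and choose a nearly optimal $w$ for the centre of each. This gives a piecewise constant map $w(\ell)$ with $\int\Delta(w(\ell),\ell)\,d\ell\le2\gamma\delta^3$. By Lemma 2,
$$S(x,\ell)=\frac{g_{w(\ell)}(x)+\eta}{z_2-z_1}$$
is a nonnegative expansion of length $m+1$.

Let $e_i=q_i^{w(\ell)}-z_it^2$. For $t\ne0$, the regret at level $\tau_i$ conditional on $x$ is
$$\rho_i=\int_0^{e_i}\big(\Phi(z_i+y/t^2)-\tau_i\big)\,dy\;\asymp\;\min\{e_i^2/t^2,\;|e_i|\}.\tag{8}$$
Hence $|e_i|\le C(\rho_i+|t|\sqrt{\rho_i})$. Integrating over both cubes gives $\iint S\le C$.

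The band $\{0\le t\le\delta\}$ has volume at most $\delta$. By the Cauchy–Schwarz inequality,
$$\iint_{0\le t\le\delta}|S-t^2|\le C\Big(\gamma\delta^3+\delta\sqrt{\delta\cdot\gamma\delta^3}+\eta\delta\Big)\le C\sqrt\gamma\,\delta^3 .$$
For small $\gamma$, Theorem 4(a) gives (7). ■

*Remark:* The same proof applies to the scale functions $t^2e^{-\|x\|^2}$, after dividing $S$ by $e^{-\|x\|^2}$. These functions lie in a fixed ball of the Hilbert space of the kernel $e^{-\|x-x'\|^2}$ [24]. The barrier therefore also holds for targets of bounded squared exponential kernel norm.

Second-order cone constraints, such as the norm bounds in [7], change little.

*Corollary 7:* Let $d\ge2$. Suppose that $\mathcal W$ is defined by linear equations and second-order cone constraints of total dimension $m$, where a linear inequality counts as a cone of dimension one. Then Theorem 3 holds with $m\log(2m)$ in place of $m$.

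*Proof:* We use the following result of [11]. For $\theta\in(0,1/2]$, some projection of a polyhedron with $O(k\log(1/\theta))$ inequalities lies between the $k$-dimensional cones $\{(y,h):\|y\|\le(1-\theta)h\}$ and $\{(y,h):\|y\|\le h\}$.

Suppose that $\int\Delta\le\gamma\delta^3/4$ and $\eta\le\gamma\delta^2$. As above, choose $w_1,\dots,w_J$ on $J=O(\delta^{-3d})$ congruent cells, with average regret at most $\gamma\delta^3/2$. Let $\bar w$ be their mean. By convexity in $w$ and Lipschitz continuity in $\ell$, we have $\Delta(\bar w,\ell)\le C$. For $\theta=c\delta^3$, the points $\tilde w_i=(1-\theta)w_i+\theta\bar w$ therefore have average regret at most $\gamma\delta^3$.

Consider one cone constraint. If the slack vector of $\bar w$ lies on the boundary of the cone, then the slack vectors of all the $w_i$ lie on a single ray. In that case, replace the cone by the ray, which needs one inequality and some equations.

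Otherwise, a linear automorphism of the cone maps the slack vector of $\bar w$ to $(0,1)$. Every $w_i$ then has height $h\le J$, so every $\tilde w_i$ satisfies
$$\|y\|\le h-\theta\le(1-\theta/J)\,h .$$
Replace the cone by its inner approximation with accuracy $\theta/J$.

The resulting linear model is contained in the original model and contains every $\tilde w_i$. Its size is $O(m\log(1/\delta))$. So (7) gives $m\log(1/\delta)\ge c\delta^{-\kappa}$. Take $\delta$ to be a small multiple of $(m\log(2m))^{-1/\kappa}$. ■

## V. Constructions

We now ask how close the lower bounds are to the truth. Consider the quadratic scale functions with noise floor $\epsilon$,
$$\Sigma_\epsilon=\big\{x\mapsto\epsilon+(1,x)^{\top}Q\,(1,x)\;:\;Q\succeq0,\ \operatorname{tr}Q\le1\big\}.$$
Let $m_{\rm abs}(\epsilon)$ be the least size of a non-crossing model whose gaps approximate every $\sigma\in\Sigma_0$ uniformly within $\epsilon$. For $K>1$, let $m_{\rm rel}(\epsilon,K)$ be the least size for which every $\sigma\in\Sigma_\epsilon$ has a gap with $\sigma/K\le g_w\le K\sigma$ everywhere.

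Relative error is the natural measure for predictive distributions. Two Gaussians with equal means have bounded KL divergence exactly when their scales agree within a bounded factor.

*Theorem 8:* Let $d\ge2$, $K>1$ and $0<\epsilon\le1/2$. Then
$$c\,\epsilon^{-\kappa/2}\le m_{\rm abs}(\epsilon)\le C\,\epsilon^{-(d-1)/2}\log(1/\epsilon),\qquad m_{\rm rel}(\epsilon,K)\ge c\,\epsilon^{-\kappa/2}.$$
If $d\ge7$, then
$$c\,\epsilon^{-(d-3)/2}\le m_{\rm rel}(\epsilon,K)\le C\,\epsilon^{-(d-3)/2}\log(1/\epsilon).\tag{9}$$

Grid interpolation approximates all nonnegative functions in a $C^2$ ball with $O(\epsilon^{-d/2})$ constraints. Consider any class of nonnegative gaps that contains $\Sigma_0$ and is bounded in $C^2$. For $d\ge5$, the best uniform error with $m$ constraints on that class lies between $cm^{-2/(d-3)}$ and $Cm^{-2/d}$. All further smoothness, and all freedom in the design of the model, is worth at most three input dimensions.

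The proof uses a univariate construction in the manner of [11]–[13].

*Lemma 9:* For an integer $r\ge0$ and $\epsilon\le1/2$, there are $O(\log^{\lfloor r/2\rfloor}(1/\epsilon))$ nonnegative functions on $[-1,1]$ with the following property. Every polynomial $p$ of degree at most $r$ that is nonnegative on $[-1,1]$ is uniformly within $\epsilon\|p\|_\infty$ of a nonnegative combination of them.

*Proof:* Let $Ty=2|y|-1$. For $y,y_0\in[-1,1]$,
$$(y-y_0)^2=4y_+(y_0)_-+4y_-(y_0)_++\tfrac14(Ty-Ty_0)^2 .$$
Iterating $k$ times approximates $(y-y_0)^2$ within $4^{1-k}$ by a nonnegative combination of the $2k$ functions $(T^jy)_\pm$, $0\le j<k$.

Real roots of $p$ inside the interval have even multiplicity. So $p$ is a product of linear factors that are nonnegative on the interval and at most $\lfloor r/2\rfloor$ factors of the form $(y-y_0)^2+y_1^2$. The linear factors, and the quadratic factors with $|y_0|>1$, are nonnegative combinations of products of $1$, $1+y$ and $1-y$.

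Each remaining factor has supremum at least one, and we approximate it as above with $k=O(\log(1/\epsilon))$. By compactness in bounded degree, the product of the suprema of all factors is at most $C_r\|p\|_\infty$. Multiplying the approximations and expanding proves the lemma. ■

*Proof:* [Theorem 8] *Lower bounds.* The function $t(\cdot,\ell)^2/(d+1)$ belongs to $\Sigma_0$, and adding $\epsilon$ gives a member of $\Sigma_\epsilon$. Choose an approximating gap for each cell of a sufficiently fine partition of the parameter cube. Lemma 2 and parts (b) and (c) of Theorem 4 give both lower bounds.

*Absolute error.* Interpolate $\sigma$ multilinearly in $u$, on a grid of spacing $c\sqrt\epsilon$. The error is at most $\epsilon/2$, and the $O(\epsilon^{-n/2})$ interpolation weights are nonnegative and sum to one. At each grid point, $\sigma$ is a bounded nonnegative quadratic in $v$. Apply Lemma 9 to it with $r=2$.

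*Relative error.* Let $d\ge7$ and fix a small $\theta>0$. We construct $O(\delta^{-(d-3)}\log(1/\delta))$ nonnegative functions with the following property. For every affine $h$ whose coefficient vector has norm at most one, some nonnegative combination approximates $h^2$ within
$$C\theta h^2+C_\theta\delta^2 ,\tag{10}$$
where $C$ does not depend on $\theta$. This suffices. Decompose $Q$ into eigenvectors, add the constant function, and take $\delta^2$ to be a small multiple of $\epsilon$.

If $h$ does not change sign on the cube, then $h^2$ is exactly a nonnegative combination of pairwise products of $1$, $x_i$ and $1-x_i$. Otherwise, let $v$ be the coordinate with the largest absolute coefficient, and use a separate family of functions for each of the $d$ possible choices. Then $h$ is a multiple of $t=a\cdot u+b-v$ by a factor of modulus at most one, with $|a_i|\le1$ and $|b|\le d$.

Round $u_7,\dots,u_n$ to a grid of spacing $\delta$. This changes $t^2$ by at most $\theta t^2+C_\theta\delta^2$. Multiplying by the indicators of the grid cells costs a factor $O(\delta^{-(n-6)})$. It remains to treat $n=6$, with $b$ bounded, using $O(\delta^{-4}\log(1/\delta))$ functions.

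For $(p,r)\in\mathbb R^6\times\mathbb R$, put
$$\alpha_{p,r}(x)=\mathbf 1\big\{\big|v+\tfrac12\|u-p\|^2+r\big|\le\delta\big\},$$
$$\beta_{p,r}(\ell)=\mathbf 1\big\{\big|b-\tfrac12\|a-p\|^2+\tfrac12\|p\|^2+r\big|\le\delta\big\}.$$
The second expression inside the absolute values exceeds the first by $t-\tfrac12\|u+a-p\|^2$. In $\mathbb R^6$, the set $\{\tfrac12\|p\|^2\le s\}$ has volume $4\pi^3s^3/3$. Integrating first in $r$ and then in $p$ gives
$$\iint\alpha_{p,r}(x)\beta_{p,r}(\ell)\,dr\,dp=4\pi^3\!\int_0^\infty(2\delta-|t-s|)_+\,s^2\,ds=16\pi^3\delta^2\big(t_+^2+O(\delta^2)\big).\tag{11}$$

All contributing pairs $(p,r)$ lie in a fixed box. The sets $\{(p,r):\alpha_{p,r}(x)\beta_{p,r}(\ell)=1\}$ are defined by four quadratic inequalities, so they form a class of bounded VC dimension. Give the box its uniform distribution. By the relative approximation theorem [25], there is a sample of size $O(\theta^{-2}\delta^{-4}\log(1/\delta))$ on which every such set, of probability $P$, has frequency within $\theta(P+\delta^4)$ of $P$.

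By (11), a nonnegative combination of the sampled functions $\alpha_{p,r}$ approximates $t_+^2$ within $\theta t_+^2+C\delta^2$. The same construction with $(a,b,v)$ replaced by $(-a,-b,-v)$ handles $t_-^2$. Adding the two gives (10). ■

*Remark:* By (8), the model for absolute error has regret at most $C\int\min\{\epsilon^2/s^2,\epsilon\}\,ds=O(\epsilon^{3/2})$ on every $P_\ell$. The best regret with $m$ constraints is thus between $cm^{-3/\kappa}$ and $C(m/\log m)^{-3/(d-1)}$.

With one input, the second-order limit disappears.

*Proposition 10:* Let $d=1$, $s>0$ and $r=\lceil s\rceil-1$. For $\epsilon\le1/2$, there is a non-crossing model of size $O(\epsilon^{-1/s}\log^{\lfloor r/2\rfloor}(1/\epsilon))$ whose gaps approximate every nonnegative function in the unit Hölder ball of order $s$ uniformly within $\epsilon$.

*Proof:* Divide $[0,1]$ into intervals of length at most $c\epsilon^{1/s}$. On each interval, the Taylor polynomial of degree $r$ has error at most $\epsilon/4$. Adding $\epsilon/4$ makes it nonnegative. Apply Lemma 9 on each interval. ■

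Up to the logarithm, this matches the dimension $\epsilon^{-1/s}$ that an unconstrained linear model needs [26].

## VI. Heteroscedastic Models with a Logarithmic Link

The heteroscedastic estimator of [1] avoids constraints by modelling the logarithm of the noise level. For fixed kernel hyperparameters and $m$ support points, the predicted log-noise lies in a linear space of dimension $m$. This route also has a polynomial cost.

*Proposition 11:* Let $d\ge2$ and $K>1$, and let $\mathcal V$ be a linear space of Borel functions of dimension $m$. Suppose that for each $\sigma\in\Sigma_\epsilon$, some $\zeta\in\mathcal V$ satisfies $|\zeta-\log\sigma|\le\log K$ on $\mathcal X$. Then, for all sufficiently small $\epsilon$,
$$m\ge c(d,K)\,\epsilon^{-(d-1)/2}.$$

*Proof:* Choosing $\zeta$ on a fine partition of the parameter cube gives a kernel $\zeta(x,\ell)$ of rank at most $m$, with $|\zeta-\log(t^2+\epsilon)|\le K'$ for some $K'=K'(d,K)$. Since $\nu\le1$ and the logarithm is locally square integrable, $\|\zeta\|_2\le C$.

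Let $k$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,n$. Write $k_h=k(\cdot/h)/h$. For a large constant $\Lambda$, put
$$\delta=\Lambda\sqrt\epsilon,\qquad\psi=k_\delta-k_{\sqrt\epsilon}.$$
Then $|\hat\psi(\omega)|\le C(\delta|\omega|)^{n/2}$. By (2), the integral operator with kernel $\psi(t)$ has norm at most $C\delta^{n/2}$. The trace norm of $\zeta$ is at most $\sqrt m\,\|\zeta\|_2$, so
$$\iint\psi(t)\,\zeta\le C\delta^{n/2}\sqrt m .$$

On the other hand, $\nu$ is Lipschitz and $\int\psi=0$, so
$$\iint\psi(t)\log(t^2+\epsilon)=\nu(0)\big(2\log\Lambda+O(1)\big)+O\big(\delta\log(1/\epsilon)\big).$$
Replacing the logarithm by $\zeta$ changes this by at most $2K'\|k\|_1$. Choose $\Lambda$ large, and then $\epsilon$ small, so that $\iint\psi(t)\zeta\ge1$. It follows that $m\ge c\delta^{-n}$. ■

By contrast, a single semidefinite constraint of order $d+1$, as in [8], represents all of $\Sigma_\epsilon$ exactly.

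## VII. Consequences for Conic Optimization

The bounds above are not specific to quantiles. The first consequence is that the logarithmic-size approximation in [11] has no analogue for any semidefinite cone of order three or more.

*Corollary 12:* Let $k\ge3$ and $0<\epsilon\le1/(2k)$. Let $\mathcal P$ be a linear image of a polyhedron with $m$ inequalities, and suppose that
$$\{Q\in\mathbb S^k:Q\succeq\epsilon\operatorname{tr}(Q)I\}\subset\mathcal P\subset\mathbb S^k_+ .$$
Then $m\ge c_k\,\epsilon^{-\max\{(k-2)/4,\,(k-4)/2\}}$.

*Proof:* Take $d=k-1$. The gaps $(1,x)^\top Q(1,x)$ with $Q\in\mathcal P$ form a non-crossing model of size $m$. If $Q\succeq0$ and $\operatorname{tr}Q\le1$, then $Q+2\epsilon I\in\mathcal P$. So the model approximates $\Sigma_0$ within $2k\epsilon$. Theorem 8 applies when $2k\epsilon\le1/2$, and the remaining range is absorbed into $c_k$. ■

The second consequence concerns nonnegative rank, the least number of nonnegative rank-one matrices that sum to a given matrix.

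*Corollary 13:* Fix $d\ge4$. For an integer $L\ge2$, put $N=(L+1)^d$. The $N\times N$ matrix with entries
$$\Big(\sum_{i=1}^{d-1}a_iu_i+L(b-v)\Big)^2,\qquad(u,v),\,(a,b)\in\{0,\dots,L\}^d,$$
has rank at most $(d+1)(d+2)/2$ and nonnegative rank at least $c_dN^{1-3/d}$. There is also a polytope of dimension $d(d+3)/2$ with $N$ vertices for which every linear extended formulation has $\Omega(N^{1-3/d})$ inequalities.

*Proof:* Each column is a quadratic polynomial in $(u,v)$, which gives the rank bound.

After division by $L^4$, the matrix lists the values of $t^2$ on the grid of spacing $1/L$. Interpolate a nonnegative factorization of length $m$ multilinearly in $x$ and in $\ell$. The result is a nonnegative expansion of length $m$ that is within $CL^{-2}$ of $t^2$. Theorem 4(c) gives $m\ge cL^{\kappa}\ge cL^{d-3}$.

For the polytope, take the convex hull of the points $(x,(x_ix_j)_{i\le j})$ with $x$ in the grid. Each point is a vertex, since $\|x-x_0\|^2$ is affine in these coordinates. Each column of the matrix is the slack vector of a valid inequality. By the argument of Lemma 2, an extended formulation with $m$ inequalities gives a nonnegative factorization of length $m+1$. ■

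Already $d=7$ gives the exponent $4/7$ in dimension $35$, which exceeds the square-root bounds of [18], [19].

## VIII. Conclusions and Future Research

We studied quantile models that guarantee non-crossing through linear or second-order cone constraints fixed in advance. With one input, such models exploit any Hölder smoothness at a logarithmic cost. With two or more inputs, their size is polynomial in the inverse accuracy even for quadratic scale functions. Fixed linear expansions of the log-noise have a similar cost. Sparsity and non-crossing can be reconciled on these targets by semidefinite constraints, or by models adapted to the responses.

We have determined the exact exponent only for relative error with $d\ge7$. For $2\le d\le6$ our upper and lower bounds do not meet. For absolute error with $d\ge5$, the exponent lies between $(d-3)/2$ and $(d-1)/2$. The construction behind (9) shows that raising the lower bound for $d\ge7$ would require more than constant-factor information about the kernel $t^2$.
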